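# Black-Box Reductions to PPAD for Pure Equilibria in Lipschitz Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azrieli and Shmaya proved that $\lambda$-Lipschitz games with small $\lambda$ have $\epsilon$-approximate pure Nash equilibria, by sampling from a mixed equilibrium. Their proof gives a *randomized* reduction from finding such an equilibrium to End-of-Line, the defining problem of PPAD. We ask whether the randomness can be removed. For $n$-player, binary-action games accessed by payoff queries, the answer depends on $K=n\lambda/\epsilon$.

For $\lambda\le\epsilon\le\frac12$, we show that every deterministic black-box reduction to End-of-Line needs $\Omega(e^{K/128})-O(n)$ queries, even if the game is promised to be Lipschitz. The same holds for reductions to PPA, so the problem lies outside the black-box versions of both classes when $K=\omega(\log n)$. The proof treats action profiles as processes in a wait-free distributed protocol.

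We also give two deterministic reductions for $\epsilon/n\le\lambda\le\epsilon/(256\sqrt{n\log n})$, which reaches the bound of Azrieli and Shmaya up to a constant factor. The first goes to End-of-Line and takes time $\mathrm{poly}(n)\cdot2^{O(K^2\log^2(2K))}$. It places the problem in PPAD for $\frac1n$-Lipschitz games and constant $\epsilon$. The second takes polynomial time and places the problem in PPADS throughout the range.

## 1 Introduction

In a $\lambda$-Lipschitz game, no player can move another player's payoff by more than $\lambda$. Azrieli and Shmaya [3] showed that such a game, with $n$ players and two actions each, has an $\epsilon$-approximate pure Nash equilibrium whenever $\lambda\le\epsilon/\sqrt{8n\log 4n}$. Their argument has two steps. A fixed-point theorem supplies a mixed equilibrium, and a concentration inequality shows that a profile sampled from it has a chance of being an approximate equilibrium.

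Each step has a computational counterpart. Fixed points correspond to the class PPAD and its complete problem End-of-Line, and sampling corresponds to random bits. With both resources, a pure equilibrium can be found efficiently. It is not clear that both are needed. A pure equilibrium can be checked deterministically, and a different fixed-point argument might reach one without ever estimating the payoffs of a mixed profile. This suggests the following question.

> *Can a deterministic algorithm that is allowed to solve End-of-Line for free find a pure approximate equilibrium of a Lipschitz game?*

We study the question in the query model of Goldberg and Katzman [9], so the reduction sees the game only through the payoffs of pure profiles. Ordinary query lower bounds do not answer it, because End-of-Line itself needs exponentially many queries. We show that the answer is governed by
$$K=\frac{n\lambda}{\epsilon},$$
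the quantity in the exponent of the main lower bound of [9]. The answer changes from yes to no as $K$ grows from about $\sqrt{\log n}$ to about $\log n$.

### 1.1 Prior Work

Goldberg and Katzman [9] used population games to prove a randomized query lower bound, exponential in $K$, for pure approximate equilibria. On the positive side, Goldberg, Marmolejo-Cossío and Wu [11] gave a query-efficient randomized algorithm for binary-action $\frac1n$-Lipschitz games, with approximation guarantee approaching $\frac18$.

The closest work is a second paper of Goldberg and Katzman [10]. It formulates the total search problem considered here: find a pure approximate equilibrium or a violation of the Lipschitz condition. They prove PPAD-hardness for a constant $\epsilon$ and $\lambda=\epsilon n^{-\alpha}$, for any $\alpha\in(\frac12,1)$, even in polymatrix games. They prove membership in PPAD when $\epsilon=\omega(\lambda n^{2/3})$, provided that expected payoffs of mixed profiles can be computed deterministically. For games given by a general circuit or an oracle, they note that this proviso is unavailable and obtain only membership in a randomized analogue of PPAD. Our results concern these general games.

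Hart and Nisan [14] showed that randomness is needed to find approximate *correlated* equilibria of unrestricted games with few queries. Their bound applies to deterministic algorithms without an End-of-Line solver.

Beame et al. [4] introduced the method of proving black-box separations between search classes through Nullstellensatz degree and its dual objects, called designs. See [12] for the modern form of the correspondence. The signed sum that we construct is a design over the integers. It is built from the immediate snapshot executions of Borowsky and Gafni [5] and Saks and Zaharoglou [20]. The signs of these executions, and their pairing by merging and splitting blocks, are standard in distributed computing [1,2].

### 1.2 Our Contributions

All our results concern binary-action games. The main result, Theorem 1, applies when $\lambda\le\epsilon\le\frac12$. It shows that a deterministic black-box reduction to End-of-Line needs more than $(e^{K/128}-n-1)/5$ queries. For $K=\omega(\log n)$, the randomized membership noted in [10] therefore has no efficient black-box derandomization. The theorem also covers PPA and $\mathrm{PPA}_p$ for each fixed prime $p$. As a by-product, Corollary 1 extends the bound of [14], for explicitly listed correlated equilibria, from algorithms to reductions.

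Our two upper bounds assume
$$\frac{\epsilon}{n}\le\lambda\le\frac{\epsilon}{256\sqrt{n\log n}}.\tag{1}$$
The left inequality is a normalization, since a smaller $\lambda$ can be raised to $\epsilon/n$.

Theorem 3 shows that randomness can be removed when $K$ is small. Under (1), the problem is in PPAD whenever $K=O(\sqrt{\log n}/\log\log n)$. This includes the case of $\lambda=\frac1n$ and constant $\epsilon$, and it requires no access to mixed payoffs.

Theorem 4 shows that the problem is in PPADS everywhere in the range (1). A solver that is guaranteed to return a sink, rather than either end of a line, thus makes randomness unnecessary.

The exponents in Theorems 1 and 3 do not match. Also, Theorem 1 concerns only reductions that use the payoff function as an oracle. Excluding all polynomial-time reductions for games given by circuits would imply $\mathrm P\ne\mathrm{NP}$. Two technical proofs are given in the appendix.

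## 2 Preliminaries

We use the following conventions.

- Players are indexed by $i,j\in[n]$, and each has actions $-1$ and $+1$. The set of pure profiles is $X=\{-1,+1\}^n$.
- $d(\mathbf a,\mathbf a')$ is Hamming distance, and $\mathbf a^{\oplus i}$ is $\mathbf a$ with the action of player $i$ switched.
- $K=n\lambda/\epsilon$ throughout, and $\log$ has base $2$.
- The parameters $\epsilon$ and $\lambda$ are rational. Running times suppress polynomial factors in the bit lengths of numbers and in the cost of evaluating a payoff.

### 2.1 The Game Model

A *game* $\mathbf u$ assigns a payoff $u_i(\mathbf a)\in[0,1]$ to each player $i$ and each $\mathbf a\in X$. Payoffs are multiples of $2^{-b}$, for a precision $b$ with $2^{-b}\le\lambda/8$. The *discrepancy* of player $i$ is
$$g_i(\mathbf a)=u_i(+1,\mathbf a_{-i})-u_i(-1,\mathbf a_{-i}).$$
By switching actions, player $i$ gains $u_i(\mathbf a^{\oplus i})-u_i(\mathbf a)=-a_ig_i(\mathbf a)$.

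**Definition 1 (Equilibria).**

- A profile is an *$\epsilon$-approximate pure Nash equilibrium* ($\epsilon$-PNE) if no player gains more than $\epsilon$ by switching.
- A distribution on $X$ is an *$\epsilon$-approximate correlated equilibrium* ($\epsilon$-ACE) if no player gains more than $\epsilon$ in expectation by applying a fixed function to their recommended action.
- A profile $\mathbf a$ is *$\epsilon$-calm* if $\frac1n\sum_i\left(u_i(\mathbf a^{\oplus i})-u_i(\mathbf a)\right)\le\epsilon$.

Every $\epsilon$-PNE is $\epsilon$-calm. Calm profiles play the role of the approximate sinks of [14].

**Definition 2 (Lipschitz Games).** A *violation* is a triple $(\mathbf a,i,j)$ with $i\ne j$ and $|u_i(\mathbf a)-u_i(\mathbf a^{\oplus j})|>\lambda$. A game without violations is *$\lambda$-Lipschitz*. The problem Lipschitz-PNE asks for an $\epsilon$-PNE or a violation, given a circuit or an oracle for $\mathbf u$.

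Call a set of profiles *clean* if
$$|g_i(\mathbf a)-g_i(\mathbf a')|\le2\lambda\, d(\mathbf a,\mathbf a')$$
for all players $i$ and all $\mathbf a,\mathbf a'$ in the set. Suppose that a pair fails this test. Then $g_i$ changes by more than $2\lambda$ along some edge of a shortest path between them. That edge is not in direction $i$, since $g_i$ ignores $a_i$. One of the two payoffs defining $g_i$ therefore gives a violation. So, in time polynomial in $n$ and the size of a set, we can either confirm that it is clean or solve Lipschitz-PNE.

### 2.2 The Query Model

A *profile query* at $\mathbf a$ returns $(u_1(\mathbf a),\dots,u_n(\mathbf a))$.

**Definition 3 (Search Problems).** Let $\mathrm{succ}$ and $\mathrm{pred}$ be functions from a finite vertex set to itself, and let $o$ be a distinguished vertex. There is an edge from $v$ to $v'$ if $\mathrm{succ}(v)=v'$, $\mathrm{pred}(v')=v$ and $v'\ne o$. Put
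$$\chi(v)=\mathrm{indeg}(v)-\mathrm{outdeg}(v)+\mathbf 1[v=o].$$
End-of-Line asks for a vertex with $\chi(v)\ne0$. Sink-of-Line asks for a vertex with $\chi(v)>0$, which we call a *sink*.

In $\text{Lonely}_p$, for a prime $p$, the number of vertices is not divisible by $p$, and each vertex names a set of $p$ vertices. A vertex is *matched* if it lies in the set it names and every member of that set names the same set. The problem asks for an unmatched vertex.

When the functions are given by circuits, these three problems are complete for PPAD, PPADS and $\mathrm{PPA}_p$ respectively, and $\mathrm{PPA}=\mathrm{PPA}_2$ [4,13,19].

A *black-box reduction of depth $q$* to one of these problems fixes a vertex set. For each vertex $v$, it provides deterministic algorithms that compute the values of the instance's functions at $v$, together with an answer $\mathrm{out}(v)$. Each algorithm makes at most $q$ profile queries. Whenever $v$ solves the instance, $\mathrm{out}(v)$ must be a correct answer for the game. We do not limit the running time or the number of vertices. A problem belongs to the black-box version of a class if depth $\mathrm{poly}(n)$ suffices.

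For the lower bound, we require $\mathrm{out}(v)$ to be correct only on $\lambda$-Lipschitz games. The following notion lets us treat several target problems together.

**Definition 4 (Counting Reductions).** Let $m\in\{0,2,3,\dots\}$. A *counting reduction* modulo $m$ of depth $q$ is a finite family of deterministic algorithms. Each makes at most $q$ profile queries and returns an integer weight and a profile. We require that:

1. on every game, the weights sum to $1$ modulo $m$ (exactly $1$ if $m=0$);
2. on every $\lambda$-Lipschitz game, each profile returned with nonzero weight is $\epsilon$-calm.

**Lemma 1.** *Suppose a black-box reduction of depth $q$ finds $\epsilon$-calm profiles of $\lambda$-Lipschitz games. If its target is End-of-Line, there is a counting reduction modulo $0$ of depth $5q$. If its target is $\text{Lonely}_p$, there is one modulo $p$ of depth $(p+1)q$.*

*Proof.* Use one algorithm for each vertex $v$, returning the profile $\mathrm{out}(v)$. For End-of-Line its weight is $\chi(v)$, which takes four evaluations of $\mathrm{succ}$ and $\mathrm{pred}$. These weights sum to $1$ in any graph. For $\text{Lonely}_p$ on $N$ vertices, $p$ evaluations decide whether $v$ is matched. The number of unmatched vertices is congruent to $N$ modulo $p$. Give each of them weight $N^{-1}\bmod p$, and give the others weight $0$. ∎

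### 2.3 Schedules and Views

We now describe the main tool for the lower bound. Think of each profile as a process with a counter. In each step, some processes increment their counters together and then read all the counters. Fix an integer $R\ge1$.

**Definition 5 (Schedules).** A *schedule* on $V\subseteq X$ is a sequence $\sigma=(B_1,\dots,B_k)$ of nonempty subsets of $V$, called *blocks*, such that each element of $V$ lies in exactly $R$ blocks. Its sign is $\mathrm{sgn}(\sigma)=(-1)^{R|V|-k}$. For $0\le t\le k$, its $t$-th *snapshot* is the function $w_t:X\to[0,1]$ given by
$$w_t(\mathbf z)=\frac1R\,\bigl|\{s\le t:\mathbf z\in B_s\}\bigr|.$$

Let $\mathbf x\in V$, and let $B_\ell$ be the last block containing $\mathbf x$. An index $t\le\ell$ is *visible* to $\mathbf x$ if $t\in\{0,\ell\}$ or if $B_t$ meets $B_{t+1}\cup\dots\cup B_\ell$. The *view* of $\mathbf x$ is the set of snapshots with visible indices.

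Informally, $\mathbf x$ learns a past snapshot if a process that read it has taken another step, in which it could report it. A view records only the snapshots, and not their indices.

**Lemma 2 (Appendix A).**

1. *The snapshots of a schedule on $V$ increase pointwise and vanish outside $V$. The view of $\mathbf x$ starts at the zero function and ends at a snapshot $w$ with $w(\mathbf x)=1$. Consecutive snapshots in a view differ by at most $1/R$ at every profile.*
2. *If $F$ is a real-valued function of the views of the elements of $V$, then*
$$\sum_{\sigma\text{ on }X}\mathrm{sgn}(\sigma)F(\sigma)=\sum_{\sigma\text{ on }V}\mathrm{sgn}(\sigma)F(\sigma).$$
*In particular, taking $V=\emptyset$ gives $\sum_{\sigma\text{ on }X}\mathrm{sgn}(\sigma)=1$.*

In the signed sum, a test that inspects only a few profiles thus behaves as though no other profile took part.

## 3 Results

This section has three parts.

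- Section 3.1 proves the lower bound on deterministic reductions (Theorem 1).
- Section 3.2 gives a deterministic reduction to End-of-Line that is efficient for small $K$ (Theorem 3).
- Section 3.3 gives a deterministic reduction to Sink-of-Line that is efficient throughout the range (1) (Theorem 4).

### 3.1 A Lower Bound for Deterministic Reductions

**Theorem 1 (Main Result).** *Let $0<\lambda\le\epsilon\le\frac12$. Every counting reduction, with any modulus, has depth greater than $e^{K/128}-n-1$.*

*Consequently, a black-box reduction from finding $\epsilon$-PNEs of $n$-player, binary-action, $\lambda$-Lipschitz games to End-of-Line has depth greater than*
$$\tfrac15\left(e^{K/128}-n-1\right).$$
*For reductions to $\text{Lonely}_p$, the same bound holds with $p+1$ in place of $5$.*

We let each profile choose its own payoff vector from its view. When few profiles take part, their choices are consistent with a Lipschitz game in which none of them is calm. This must fail when all profiles take part, but Lemma 2 prevents a shallow counting reduction from detecting the failure.

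*Proof.* Put
$$D=\lfloor e^{K/128}\rfloor,\qquad \beta=\frac{\lambda}{8\epsilon},\qquad R=\lceil D/\beta\rceil.$$
For a snapshot $w$ and a profile $\mathbf x$, let
$$Z(w,\mathbf x)=\sum_{\mathbf z\in X}w(\mathbf z)e^{-\beta d(\mathbf x,\mathbf z)}.$$

Let $\sigma$ be a schedule on $V$, and let $\mathbf x\in V$. Let $w^{\mathbf x}$ be the first snapshot in the view of $\mathbf x$ with $Z(w^{\mathbf x},\mathbf x)\ge1$. It exists because the last snapshot in the view has $w(\mathbf x)=1$. Define a distribution on $X$, in the manner of the exponential mechanism [18], and take its mean:
$$\pi_{\mathbf x}(\mathbf z)=\frac{w^{\mathbf x}(\mathbf z)e^{-\beta d(\mathbf x,\mathbf z)}}{Z(w^{\mathbf x},\mathbf x)},\qquad c_i(\mathbf x)=\mathbb E_{\mathbf z\sim\pi_{\mathbf x}}[z_i].$$
Let $u^\sigma_i(\mathbf x)$ be
$$\tfrac12-\epsilon\,x_i\,c_i(\mathbf x)$$
rounded down to a multiple of $2^{-b}$. This number lies in $[0,1]$ and depends only on $i$, $\mathbf x$ and the view of $\mathbf x$. Thus $\mathbf u^\sigma$ is a table of payoffs on $V$, and it is a whole game when $V=X$.

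**Claim.** *Let $\sigma$ be a schedule on a set $V$ with $|V|\le D$.*

1. *The table $\mathbf u^\sigma$ extends to a $\lambda$-Lipschitz game.*
2. *If $V$ contains $\mathbf x$ and all $n$ of its neighbours, then $\mathbf x$ is not $\epsilon$-calm in any extension.*

*Proof of the Claim.* The snapshot preceding $w^{\mathbf x}$ in the view of $\mathbf x$ has $Z<1$. Lemma 2(1) therefore gives
$$1\le Z(w^{\mathbf x},\mathbf x)\le1+|V|/R\le1+\beta.\tag{2}$$

Take distinct $\mathbf x,\mathbf y\in V$ and write $d=d(\mathbf x,\mathbf y)$. Any two snapshots are comparable, so we may assume $w^{\mathbf x}\le w^{\mathbf y}$. By (2) and the triangle inequality, every $\mathbf z$ satisfies
$$\pi_{\mathbf y}(\mathbf z)\ge\frac{w^{\mathbf x}(\mathbf z)e^{-\beta d(\mathbf x,\mathbf z)}e^{-\beta d}}{1+\beta}\ge e^{-2\beta d}\,\pi_{\mathbf x}(\mathbf z).$$
The total variation distance between $\pi_{\mathbf x}$ and $\pi_{\mathbf y}$ is thus at most $2\beta d$. Hence, for every $i$,
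$$\epsilon\,|c_i(\mathbf x)-c_i(\mathbf y)|\le4\epsilon\beta d=\frac{\lambda d}{2}.\tag{3}$$

If $x_i=y_i$, it follows that $|u_i^\sigma(\mathbf x)-u_i^\sigma(\mathbf y)|\le\frac{\lambda d}2+\frac\lambda8\le\frac58\lambda d$. Let $\lambda'$ be $\lambda$ rounded down to a multiple of $2^{-b}$, so that $\lambda'\ge\frac78\lambda$. For $\mathbf a\in X$, define
$$u_i(\mathbf a)=\min\Bigl(\{1\}\cup\{u_i^\sigma(\mathbf x)+\lambda' d(\mathbf x,\mathbf a):\mathbf x\in V,\ x_i=a_i\}\Bigr).$$
This game is $\lambda$-Lipschitz, has the required precision, and agrees with $\mathbf u^\sigma$ on $V$. This proves part 1.

For part 2, note that
$$\mathbb E_{\mathbf z\sim\pi_{\mathbf x}}\left[e^{\beta d(\mathbf x,\mathbf z)}\right]\le\sum_{\mathbf z}w^{\mathbf x}(\mathbf z)\le D.$$
By Jensen's inequality, $\mathbb E[d(\mathbf x,\mathbf z)]\le(\ln D)/\beta\le n/16$. Therefore
$$\sum_ix_ic_i(\mathbf x)=n-2\,\mathbb E[d(\mathbf x,\mathbf z)]\ge\tfrac78n.$$
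By (3), the gain of player $i$ at $\mathbf x$ is
$$u_i^\sigma(\mathbf x^{\oplus i})-u_i^\sigma(\mathbf x)\ge\epsilon x_i\left(c_i(\mathbf x^{\oplus i})+c_i(\mathbf x)\right)-\tfrac18\lambda\ge2\epsilon x_ic_i(\mathbf x)-\tfrac58\lambda.$$
The average gain is at least $\frac74\epsilon-\frac58\lambda\ge\frac98\epsilon$. This proves the Claim.

Now suppose that there is a counting reduction modulo $m$ of depth $q$, with $q+n+1\le D$. Extend each of its algorithms so that it also queries the profile it returns and that profile's $n$ neighbours. Regard each extended algorithm $A$ as a decision tree, and write $\mathrm{wt}_A(\mathbf u)$ for its weight on the game $\mathbf u$.

Consider a leaf with nonzero weight. Let $V$ be the set of profiles queried on the path to it, so $|V|\le D$. No schedule $\sigma$ on $V$ can produce the answers recorded along this path. If one did, the Claim would give a $\lambda$-Lipschitz game that reaches the leaf and in which the returned profile is not $\epsilon$-calm.

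For a schedule $\sigma$ on $X$, whether $\mathbf u^\sigma$ reaches this leaf is a function of the views of $V$. We have just seen that this function vanishes on all schedules on $V$. By Lemma 2(2),
$$\sum_{\sigma\text{ on }X}\mathrm{sgn}(\sigma)\,\mathbf 1[\mathbf u^\sigma\text{ reaches the leaf}]=0.$$
Multiply by the weight of the leaf, and sum over all leaves of all the algorithms. This gives
$$0=\sum_{\sigma\text{ on }X}\mathrm{sgn}(\sigma)\sum_A\mathrm{wt}_A(\mathbf u^\sigma)\equiv\sum_{\sigma\text{ on }X}\mathrm{sgn}(\sigma)=1\pmod m,$$
which is a contradiction. Hence $q+n+1\ge D+1>e^{K/128}$. The remaining statements follow from Lemma 1. ∎

*Remark 1.* The bound also covers repeated use of the solver. Suppose that a reduction solves $k$ End-of-Line instances adaptively, and that their functions and the final answer each take at most $q$ queries, given the earlier solutions. Use one algorithm for each sequence $(v_1,\dots,v_k)$ of vertices, with weight equal to the product of their $\chi$-values in the respective instances. Summing first over $v_k$, then over $v_{k-1}$, and so on, shows that the weights total $1$. Hence $(4k+1)q>e^{K/128}-n-1$.

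Since Theorem 1 concerns calm profiles, it also applies to correlated equilibria. Randomized algorithms find these, with small support, in polynomially many queries (see [14]).

**Corollary 1.** *Fix $\epsilon\in(0,\frac12]$. Suppose a black-box reduction of depth $q$ to End-of-Line finds an $\epsilon$-ACE with support size at most $s$ in every $n$-player, binary-action game. Then $q+s=2^{\Omega(n)}$.*

*Proof.* In an $\epsilon$-ACE, always switching gains each player at most $\epsilon$ in expectation. Averaging over the players shows that some profile in the support is $\epsilon$-calm. We can locate it with $s(n+1)$ further queries. Apply Lemma 1 and Theorem 1 with $\lambda=\epsilon$, so that $K=n$. ∎

### 3.2 Membership in PPAD for Small Total Influence

From now on we assume (1). It implies
$$1\le K\le n/16\qquad\text{and}\qquad n\ge2^{16}K^2\log(8K).\tag{4}$$
Let $M$ be the power of two with $8K\le M<16K$, and let $\Gamma=\{-1,0,\dots,M+1\}^n$. We use the following algorithmic form of the cubical Sperner lemma.

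**Theorem 2 ([16,19]).** *Let $\mathrm{lab}:\Gamma\to\{-1,+1\}^n$ satisfy $\mathrm{lab}_i(\mathbf p)=+1$ when $p_i=-1$, and $\mathrm{lab}_i(\mathbf p)=-1$ when $p_i=M+1$. There is an End-of-Line instance with the following properties.*

- *Its vertex set depends only on $n$ and $M$, and vertices have $O(n\log(nM))$ bits.*
- *Its functions are computable in time $\mathrm{poly}(n,\log M)$, given an oracle for $\mathrm{lab}$.*
- *Each solution yields, within the same time, $n+1$ points of $\Gamma$ at pairwise $\ell_\infty$-distance at most $1$, on which every $\mathrm{lab}_i$ takes both values.*

To obtain this from the usual statement, colour $\mathbf p$ by the least $i$ with $\mathrm{lab}_i(\mathbf p)=-1$, or by $0$ if there is none, and take a fully coloured simplex. The formulation with sign vectors is called StrongSperner in [7].

**Theorem 3.** *Under (1), Lipschitz-PNE has a deterministic black-box reduction to End-of-Line that runs in time $\mathrm{poly}(n)\cdot2^{O(K^2\log^2(2K))}$. In particular, it is in PPAD if $K=O(\sqrt{\log n}/\log\log n)$.*

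The idea is to replace independent sampling by a small, fixed family of roundings, and to take the fixed point with respect to that family. The family need not approximate the payoffs of any mixed profile. It is enough for the discrepancies to be concentrated over the family itself.

For $\mathbf p\in\Gamma$ and a *threshold vector* $\theta\in[M]^n$, let $\mathbf a(\mathbf p,\theta)$ be the profile in which player $j$ plays $+1$ exactly when $\theta_j\le p_j$. A multiset $\Theta$ of threshold vectors is *balanced* if each coordinate of a uniformly chosen $\theta\in\Theta$ is uniform on $[M]$. Given a balanced $\Theta$, put
$$G_i(\mathbf p)=\mathbb E_{\theta\in\Theta}\left[g_i(\mathbf a(\mathbf p,\theta))\right].$$
When $0\le p_i\le M$, let $\mathrm{lab}_i(\mathbf p)$ be $+1$ if $G_i(\mathbf p)\ge0$ and $-1$ otherwise. The remaining labels are fixed by the boundary condition. Let $E_\Theta$ be the instance that Theorem 2 gives for this labelling.

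**Lemma 3.** *Let $\Theta$ be balanced. From any solution of $E_\Theta$ we can compute, in time $\mathrm{poly}(n,|\Theta|)$, one of the following:*

1. *a solution of Lipschitz-PNE;*
2. *a point $\mathbf p$ and a player $i$ such that $\{\mathbf a(\mathbf p,\theta):\theta\in\Theta\}$ is clean and*
$$\Pr_{\theta\in\Theta}\left[\,|g_i(\mathbf a(\mathbf p,\theta))-G_i(\mathbf p)|>\frac\epsilon4\,\right]>\frac1{4K}.\tag{5}$$

*Proof.* Compute the $n+1$ points of Theorem 2, and test the set of all their roundings by $\Theta$. We may assume that it is clean.

Fix one of the points, $\mathbf p$, and let $\mathbf p'$ be any of them. The profiles $\mathbf a(\mathbf p,\theta)$ and $\mathbf a(\mathbf p',\theta)$ can differ at player $j$ only if $\theta_j=\max(p_j,p'_j)$. Their expected distance is thus at most $n/M$. For all $i$, it follows that
$$|G_i(\mathbf p)-G_i(\mathbf p')|\le\frac{2\lambda n}{M}\le\frac\epsilon4.$$

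Let $\mathbf a=\mathbf a(\mathbf p,\theta)$ for any $\theta$. We show that every player $i$ satisfies
$$a_iG_i(\mathbf p)\ge-\frac\epsilon4.\tag{6}$$
If $a_i=+1$, then $p_i\ge1$. Among the $n+1$ points, one with $\mathrm{lab}_i(\mathbf p')=+1$ then has $0\le p'_i\le M$, so $G_i(\mathbf p')\ge0$. If $a_i=-1$, then $p_i\le M-1$. A point with $\mathrm{lab}_i(\mathbf p')=-1$ then has $0\le p'_i\le M$, so $G_i(\mathbf p')<0$. In both cases (6) follows.

If some player satisfies (5), return the second outcome. Otherwise, by averaging, there is a $\theta\in\Theta$ for which at most $n/(4K)=\epsilon/(4\lambda)$ players have $|g_i(\mathbf a)-G_i(\mathbf p)|>\epsilon/4$. By (6), the set
$$W=\{i:a_ig_i(\mathbf a)<-\epsilon/2\}$$
then has at most $\epsilon/(4\lambda)$ members.

We finish with the repair step of [10, Lemma 3.4]. Let $\mathbf a'$ be obtained by switching every player in $W$. Then $a_i'g_i(\mathbf a)\ge-\epsilon/2$ for all $i$. If $\{\mathbf a,\mathbf a'\}$ is not clean, we obtain a violation. If it is clean, then $|g_i(\mathbf a')-g_i(\mathbf a)|\le2\lambda|W|\le\epsilon/2$, so $\mathbf a'$ is an $\epsilon$-PNE. ∎

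*Proof (Theorem 3).* Let $h=\lceil128K^2\ln(8K)\rceil$, which is at most $n$ by (4). Partition the players into $h$ nonempty groups of size at most $2n/h$. Let $\Theta$ consist of all threshold vectors that are constant on each group. It is balanced and has size $M^h=2^{O(K^2\log^2(2K))}$.

It remains to exclude the second outcome of Lemma 3. Suppose the roundings of $\mathbf p$ form a clean set. Then $g_i(\mathbf a(\mathbf p,\theta))$ is a function of $h$ independent thresholds, each of which changes it by at most $2\lambda\cdot2n/h=4K\epsilon/h$. McDiarmid's inequality [17] bounds the probability in (5) by
$$2\exp\left(-\frac{2(\epsilon/4)^2}{h(4K\epsilon/h)^2}\right)=2\exp\left(-\frac{h}{128K^2}\right)\le\frac1{4K}.$$
So (5) fails for every player, and each solution of $E_\Theta$ solves Lipschitz-PNE. ∎

### 3.3 Membership in PPADS

The proof of Theorem 1 uses the fact that *both* ends of a line are solutions. We now show that this fact is essential.

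**Theorem 4.** *Under (1), Lipschitz-PNE has a deterministic polynomial-time black-box reduction to Sink-of-Line. Hence it is in PPADS.*

For large $K$ we can no longer rely on a single small family $\Theta$. We instead form one End-of-Line instance for every possible random seed. We show that a seed that fails can be compressed, and we use its compressed form to choose the next seed to try.

Let $T$ be a power of two. A *seed* $r$ is a list of $T$ vectors $\alpha^t\in[M]^n$, written as a string of $L=Tn\log M$ bits. Let $\Theta_r$ be the multiset of the $TM$ vectors
$$\alpha^t+s\mathbf 1,\qquad s\in[M],$$
where $\mathbf 1$ is the all-ones vector and addition is modulo $M$. This multiset is balanced for every seed. Write $E_r$ for $E_{\Theta_r}$. All the instances $E_r$ have the same vertex set, which does not depend on $T$.

**Lemma 4 (Appendix B).** *Assume (1). For a suitable $T=O(n^6)$, there are deterministic polynomial-time query algorithms $\mathrm{Enc}$ and $\mathrm{Dec}$ with the following property. For every seed $r$ and every solution $v$ of $E_r$, the output $\mathrm{Enc}(r,v)$ is either a solution of Lipschitz-PNE or a string $z\in\{0,1\}^{L-1}$ with $\mathrm{Dec}(z)=(r,v)$.*

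Trading randomness for a failure of compression is the idea behind the Lossy Code problem [8,15]. Here the encoder also needs the solution of a fixed-point problem, and Sink-of-Line can handle both tasks together.

*Proof (Theorem 4).* Take the disjoint union of the graphs $E_r$, with vertices $(r,v)$ and distinguished vertex $(0^L,o)$. Whenever $v$ is a sink of $E_r$ and $\mathrm{Enc}(r,v)$ is a string $z$, add an edge
$$(r,v)\longrightarrow(1z,o),$$
where $1z$ is the seed formed by prefixing $z$ with the bit $1$.

A sink previously had no outgoing edge, and it gains at most one. A vertex $(1z,o)$ previously had no incoming edge, and its only possible new predecessor is $\mathrm{Dec}(z)$. So all in-degrees and out-degrees remain at most one, and $(0^L,o)$ has no incoming edge.

Successors are computable in polynomial time. So are predecessors: for $(1z,o)$, compute $(r,v)=\mathrm{Dec}(z)$, and check that $v$ is a sink of $E_r$ and that $\mathrm{Enc}(r,v)=z$.

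Let $(r,v)$ be a sink of the new graph. Then $v$ has no outgoing edge in $E_r$, and it either equals $o$ or has an incoming edge in $E_r$. Thus $v$ is a sink of $E_r$. Since no edge was added out of $(r,v)$, the output $\mathrm{Enc}(r,v)$ solves Lipschitz-PNE. ∎

Together with the hardness result of [10], our theorems give the following picture for polynomially small Lipschitz values.

**Corollary 2.** *Fix $\epsilon\in(0,\frac12]$ and $\alpha\in(\frac12,1]$. Consider Lipschitz-PNE with $\lambda=\Theta(n^{-\alpha})$, for sufficiently large $n$.*

- *If $\alpha=1$, the problem is in PPAD.*
- *If $\alpha<1$, the problem is in PPADS, but every black-box reduction to End-of-Line, or to $\text{Lonely}_p$ for a fixed prime $p$, has depth $2^{\Omega(n^{1-\alpha})}$.*

The second case contains the parameters for which [10] proves PPAD-hardness. For $\alpha\in(\frac23,1)$, it also contains the parameters for which the polymatrix problem is PPAD-complete.

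## 4 Further Directions

Up to polynomial factors in $n$, the least depth of a reduction to End-of-Line lies between $2^{\Omega(K)}$ and $2^{O(K^2\log^2(2K))}$ when (1) holds and $\epsilon\le\frac12$. We do not know which exponent is closer to the truth. Our lower bound uses only the average gain of the players, so a better one might exploit the requirement that every player's gain be small. It would also be useful to extend the upper bounds to more than two actions.

Lemma 2 makes no use of games. It applies to any search problem in which a small set of input cells can choose their contents from their views without exhibiting a solution. Other wait-free protocols may therefore give further separations from PPAD and PPA.

## A Proof of Lemma 2: Cancelling Schedules

*Part 1.* Only the last assertion needs an argument. Let $t<t'$ be consecutive indices visible to $\mathbf x$, and let $B_\ell$ be the last block containing $\mathbf x$. Each $B_s$ with $t<s<t'$ is disjoint from $B_{s+1}\cup\dots\cup B_\ell$. Hence $B_{t+1},\dots,B_{t'}$ are pairwise disjoint, and $w_{t'}-w_t\le1/R$ pointwise.

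*Part 2.* We remove the elements of $X\setminus V$ one at a time. It suffices to show the following. If $\mathbf y\in U\subseteq X$ and $F$ depends only on the views of $U\setminus\{\mathbf y\}$, then the signed sums of $F$ over schedules on $U$ and on $U\setminus\{\mathbf y\}$ agree.

Given a schedule on $U$, call its longest final run of blocks equal to $\{\mathbf y\}$ the *tail*, and call the rest the *body*. The last block of every $\mathbf x\ne\mathbf y$ lies in the body.

First consider schedules in which $\mathbf y$ does not occur in the body. The tail then has exactly $R$ blocks. Deleting it is a bijection onto the schedules on $U\setminus\{\mathbf y\}$. It preserves the sign and the view of every $\mathbf x\ne\mathbf y$.

We pair off the remaining schedules. Consider the last block of the body that contains $\mathbf y$.

- If this block is $\{\mathbf y\}$, it is followed in the body by a block $B$ that does not contain $\mathbf y$. Merge the two into $B\cup\{\mathbf y\}$.
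- Otherwise it has the form $B\cup\{\mathbf y\}$, with $B$ nonempty and $\mathbf y\notin B$. Split it into $\{\mathbf y\}$ followed by $B$.

These operations leave the tail unchanged and are inverse to each other. Each changes the number of blocks by one, so it reverses the sign.

We check that paired schedules give the same view to each $\mathbf x\ne\mathbf y$. This is clear if the last block of $\mathbf x$ precedes the altered blocks, so suppose it does not. The split schedule has one extra snapshot, taken after the block $\{\mathbf y\}$. It is invisible to $\mathbf x$, because $\mathbf y$ does not occur again in the body. All other snapshots occur in both schedules, and their visibility is the same in both:

- For a block before the alteration, the union of the subsequent blocks, up to the last block of $\mathbf x$, is unchanged.
- The block $B\cup\{\mathbf y\}$ is the last block of $\mathbf x$ exactly when $B$ is. These two blocks also meet the same later blocks of the body.
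- For a block after the alteration, nothing changes.

The paired terms therefore cancel. ∎

## B Proof of Lemma 4: Compressing a Failed Seed

The encoder first applies Lemma 3. We may assume that it obtains $\mathbf p$ and $i$ satisfying (5). Put
$$f(\theta)=\frac{g_i(\mathbf a(\mathbf p,\theta))}{\epsilon},\qquad\gamma=\frac{2K}{n},\qquad\rho=\frac1{128K^2},\qquad\tau=\frac{\rho}{32n}.$$
By (4), we have $\gamma\le1$ and $\tau\ge n^{-2}$. We will choose $T\ge1/\rho$.

For a pair $(\theta,\theta')$ of threshold vectors, define the hybrids
$$\theta^{[j]}=(\theta'_1,\dots,\theta'_j,\theta_{j+1},\dots,\theta_n),\qquad 0\le j\le n.$$
Put
$$\Delta_j=f(\theta^{[j-1]})-f(\theta^{[j]}),\qquad Y=f(\theta)-f(\theta')=\sum_{j=1}^n\Delta_j.$$
The *$j$-swap* exchanges $\theta_j$ and $\theta'_j$. Let $Y_j$ be the value of $Y$ after the $j$-swap. The swap exchanges $Y$ with $Y_j$. It also exchanges $\theta^{[j-1]}$ with $\theta^{[j]}$, and so negates $\Delta_j$. These identities hold for any game. This symmetry underlies the Efron–Stein inequality and the covariance identities of [6].

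For all pairs from $\Theta_r$, the encoder forms all the hybrids and swapped vectors, and tests the set of their roundings at $\mathbf p$. This set has polynomial size, and we may assume that it is clean. Changing one threshold changes at most one action. Every pair from $\Theta_r$ therefore satisfies
$$|\Delta_j|\le\gamma,\qquad|Y-Y_j|\le2\gamma,\qquad|Y|\le2K.\tag{7}$$

**Step 1: A matching with many large differences.** By (5), more than a $1/(4K)$ fraction of the $\theta\in\Theta_r$ have $\mathbb E_{\theta'\in\Theta_r}|Y|>\frac14$. Since $|Y|\le2K$, each such $\theta$ has $\Pr_{\theta'}[|Y|>\frac18]>1/(16K)$. For independent $\theta,\theta'\in\Theta_r$, we obtain
$$\Pr\left[|Y|>\tfrac18\right]>\frac1{64K^2}=2\rho.$$
The two vectors come from the same index $t$ with probability $1/T\le\rho$. Among pairs that come from different indices, at least a $\rho$ fraction thus have $|Y|>\frac18$.

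Regard the indices $t$ as strings of $\log T$ bits. For a nonzero string $\delta$ and shifts $s,s'\in[M]$, the *matching* $(\delta,s,s')$ is the list of the $N=T/2$ pairs
$$\left(\alpha^t+s\mathbf 1,\ \alpha^{t\oplus\delta}+s'\mathbf 1\right),\qquad t<t\oplus\delta.$$
Each unordered pair of members of $\Theta_r$ with different indices occurs in exactly one matching. Also, $|Y|$ does not depend on the order of the pair. So in some matching, at least a $\rho$ fraction of the pairs have $|Y|>\frac18$. The encoder finds one by exhaustive search. Given $(\delta,s,s')$, the list of pairs in this matching determines $r$.

**Step 2: A biased antisymmetric statistic.** In this step, averages are taken over the $N$ pairs of the matching. Let $\Phi(y)$ be the fraction of pairs with $|Y|>y$. Put
$$\eta=64n\gamma^2=\frac{256K^2}{n},\qquad J=\lceil\log(1/\rho)\rceil,\qquad y_k=\frac1{16}+2k\eta.$$
We have $\eta\ge2\gamma$ and $J\le3\log(8K)$. By (4), $y_J\le\frac18$, so $\Phi(y_J)\ge\rho\ge2^{-J}$. As $\Phi(y_0)\le1$, there is a $k\in\{0,\dots,J-1\}$ with
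$$\Phi(y_k)\le2\Phi(y_{k+1}).$$

Let $H$ be the odd function that equals $0$ on $[0,y_k+\eta]$, equals $1$ on $[y_{k+1},\infty)$, and is linear in between. It is $(1/\eta)$-Lipschitz. Define
$$A_j=\Delta_j\cdot\frac{H(Y)+H(Y_j)}2.$$
The $j$-swap negates $A_j$, and $|A_j|\le\gamma\le1$ on the matching. Since $Y=\sum_j\Delta_j$,
$$\sum_jA_j=YH(Y)-\sum_j\Delta_j\cdot\frac{H(Y)-H(Y_j)}2.\tag{8}$$

The term $YH(Y)$ is nonnegative, and it is at least $\frac1{16}$ when $|Y|>y_{k+1}$. If $|Y|\le y_k$, then (7) gives $H(Y)=H(Y_j)=0$ for all $j$, so the last sum in (8) vanishes. In every case, (7) bounds the absolute value of that sum by $n\gamma^2/\eta=\frac1{64}$. Averaging (8) gives
$$\sum_j\mathbb E[A_j]\ge\frac{\Phi(y_{k+1})}{16}-\frac{\Phi(y_k)}{64}\ge\frac{\Phi(y_{k+1})}{32}\ge\frac\rho{32}.$$
The encoder can therefore find a $j$ with $\mathbb E[A_j]\ge\tau$.

**Step 3: The encoding.** Partition $[M]^2$ into $M^2/2$ classes of size two. For $x\ne x'$, pair $(x,x')$ with $(x',x)$. On the diagonal, pair $(x,x)$ with $(x+M/2,x+M/2)$, working modulo $M$. In a fixed way, number the classes and label the two members of each class $+1$ and $-1$.

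For the $t$-th pair of the matching, replace $(\theta_j,\theta'_j)$ by its class number and its label $\xi_t$. This rewrites the matching as a sign vector $\xi\in\{-1,+1\}^N$ and a *remainder* of $L-N$ bits. Define the *header* to be $(v,\mathbf p,i,j,k,\delta,s,s')$. Since $M\le n$, it takes $O(n\log n)+\log T$ bits.

Changing $\xi_t$ negates the value of $A_j$ on the $t$-th pair. Off the diagonal this is the $j$-swap, and on the diagonal $A_j=0$ for both labels. The value is thus $\xi_t\omega_t$, where $\omega_t\in[-1,1]$ can be computed from the header and the remainder by querying the game.

Let $\nu_t$ be $2\omega_t/\tau$ rounded toward zero to an integer. Step 2 gives $\sum_t\xi_t\omega_t\ge\tau N$, and hence $\sum_t\xi_t\nu_t\ge N$. So $\xi$ belongs to
$$S=\Bigl\{\zeta\in\{-1,+1\}^N:\sum_t\zeta_t\nu_t\ge N\Bigr\}.$$
Since $|\nu_t|\le2/\tau$, Hoeffding's inequality gives
$$|S|\le2^N\exp\left(-\frac{\tau^2N}{8}\right).$$

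All partial sums of the $\pm\nu_t$ are integers of absolute value at most $2N/\tau$. Dynamic programming therefore counts the members of $S$ with any given prefix in polynomial time. This lets us compute the lexicographic rank of $\xi$ in $S$, and recover $\xi$ from that rank.

The encoder writes the header, the remainder and the rank in fields of fixed length. Their total length is at most
$$O(n\log n)+\log T+(L-N)+\left\lceil N-\frac{\tau^2N}8\right\rceil.$$
Recall that $\tau\ge n^{-2}$ and $N=T/2$. Take $T$ to be the least power of two above $Cn^6$, for a sufficiently large absolute constant $C$. Then $T\ge1/\rho$ and the total length is at most $L-1$. The encoder pads its output to exactly that length.

The decoder reads the header and the remainder, computes the $\nu_t$, and recovers $\xi$ from its rank. It then rebuilds the matching and the seed, and returns $(r,v)$. If the string is malformed, if some $|\omega_t|$ exceeds $1$, or if the rank is out of range, it returns a fixed default value. Both algorithms run in polynomial time. ∎
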